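# Linear Dynamics: Eigenvalue moduli through an unknown sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering time series by the eigenvalues of their hidden dynamics is meant to remove the effect of the measurement procedure. We ask what survives when that procedure is unknown, nonlinear and not invertible. For observable Gaussian linear dynamics with a normal state-transition matrix, we prove that the output law determines the hidden dimension and the moduli of all eigenvalues, with multiplicities. The sensor can be any feedforward network, quantizer or analytic map, followed by unknown noise, and it may report one bit per step. Eigenvalues may be repeated or resonant.

The phases of the eigenvalues can be lost, and the system itself can be unidentifiable from infinite data. We give one estimator of the moduli that is consistent across all hidden dimensions and network architectures.

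## 1 Introduction

A linear dynamical system (LDS) describes a time series through a hidden linear recursion. Hsu, Hardt and Hardt [1] propose to cluster such series by the eigenvalues of the state-transition matrix, so that sources with different measurement procedures can be compared. Their measurement procedure is a matrix. The outputs then follow an ARMA model, whose autoregressive part carries the eigenvalues.

Real sensors saturate, rectify, quantize and count, and this breaks the correspondence with ARMA models. Suppose that the transition matrix is $\lambda I_n$ and the sensor reports the squared norm of the state. For every $n$, the autocorrelation at lag $s$ is $\lambda^{2s}$, exactly as for a scalar linear system with eigenvalue $\lambda^2$. In general the observed decay rates are products of eigenvalues, and need not include any eigenvalue itself. *Which part of the spectrum is determined by the outputs, whatever the sensor?*

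For normal dynamics, the answer is the multiset of eigenvalue moduli. The theorem covers three broad classes of sensors and needs no genericity assumption. It rules out competing models of any dimension with arbitrary measurable sensors.

This cannot be deduced from identifiability of the system. We exhibit two inequivalent observable systems with the same output law, so clustering is possible where identification is impossible.

**Organization.** Sec. 3 defines the model. Sec. 4 states the main theorem and shows its limits. Sec. 5 turns it into a clustering method. The appendix proves the main theorem.

## 2 Related Work

**Linear dynamics with nonlinear outputs.** Existing methods treat a known link function [2] or an unknown invertible scalar nonlinearity [3]. Identifiability theory for nonlinear mixtures of time series usually assumes an injective observation map [4, 5], including recent work on latent Ornstein–Uhlenbeck processes [6]. Chen et al. [7] instead require that the state can be recovered from a window of outputs. Here the state need not be recoverable even from the whole series.

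**Functions of Markov chains.** The equivalence problem goes back to Blackwell and Koopmans [8], and finite hidden Markov models are generically identifiable [9]. Scenery reconstruction recovers an unknown function observed along a process of known law [10]. We know of no earlier result that recovers the dimension and repeated eigenvalue moduli through unknown, non-injective sensors of this generality.

**Analysis and geometry.** Using unique continuation to turn operator identities into distances is the idea of the boundary control method [11]. Our argument produces an equidistant decomposition of the state space (see [12]). Lemma B.1 adapts the Cheeger–Gromoll soul construction [13], which Boltner [14] used to find an affine leaf in equidistant foliations. Proposition 4.3 rests on the Clifford systems of Ferus, Karcher and Münzner [15]. The distance between output laws in Sec. 5 follows Ryabko [16].

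## 3 Preliminaries

### 3.1 Linear dynamical systems

A system $\Theta=(A,f,\mu)$ has stationary hidden states $h_t\in\mathbb R^n$, $n\ge1$, and outputs $y_t\in\mathbb R^m$:
$$h_t=Ah_{t-1}+\zeta_t,\qquad y_t\sim\mu_{f(h_t)}.$$
The $\zeta_t$ are i.i.d. $N(0,I)$, and the outputs are independent given the states. The *response* $f:\mathbb R^n\to\mathbb R^k$ is Borel. The *channel* $z\mapsto\mu_z$ is an injective Markov kernel, such as additive noise of any law, Poisson counts or Bernoulli draws. Every memoryless sensor has this form, since the space of probability measures on $\mathbb R^m$ is Borel isomorphic to $\mathbb R$.

**Assumptions.** The matrix $A$ is real and normal, with eigenvalues $0<|\lambda_i|<1$. A change of basis can be absorbed into $f$. The model therefore covers dynamics that split, in some basis, into independent AR(1) modes and damped planar rotations with isotropic noise.

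**Observability.** We call $\Theta$ *observable* if no nonzero $A$-invariant subspace $K$ satisfies $f(\cdot+v)=f$ almost everywhere for all $v\in K$. For linear $f$ this is Kalman's condition. It is necessary, because the dynamics on such a $K$ do not affect the outputs.

**Distance between systems.** Write $|\lambda|(A)$ for the multiset of eigenvalue moduli. We compare two such multisets by their $\ell_2$ distance after sorting, with infinite distance if their sizes differ.

### 3.2 Regular responses

A response is *regular* if it is of at least one of the following kinds.

- **Tame:** its graph is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [17]. This includes every finite formula built from arithmetic, $\exp$, $\log$ and case distinctions, and so the usual feedforward networks and finite quantizers.
- **Analytic:** it is real-analytic on $\mathbb R^n$, with no growth condition.
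- **Localized:** for some Borel set $I$, the set $f^{-1}(I)$ is bounded and has positive measure. No continuity is required.

We use standard facts about tameness [17]. It is preserved by closures, interiors, distance functions and limits in a real parameter. A tame set with empty interior is null. A tame function is continuous almost everywhere, and a bounded tame function of one variable has a limit at $+\infty$.

## 4 Learning eigenvalue moduli without identifying the sensor

### 4.1 Output equivalence

**Theorem 4.1.** *Let $\Theta$ be an observable system with a regular response. Let $\Theta'$ be any system whose output process has the same law. Then $|\lambda|(A)$ is a sub-multiset of $|\lambda|(A')$. If $\Theta'$ is also observable, then $n=n'$ and $|\lambda|(A)=|\lambda|(A')$.*

In particular, among observable systems with symmetric positive definite transition matrices, the outputs determine the entire spectrum.

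The proof occupies Appendices A–C. In outline, equality of the output laws yields an operator $U$ that intertwines two harmonic oscillators. Its kernel solves an ultrahyperbolic equation, and the support of this kernel relates the states of the two systems. Propagation of analytic singularities makes the relation rigid: each state space contains an affine subspace, and related states are equally far from their subspaces. Observability shrinks the subspaces to points. The squared distances to these points are then quadratic functions of Gaussian vectors with a common law, and that law reveals the moduli.

**Corollary 4.2.** *Two transition matrices admit observable regular sensors with the same output law if and only if their eigenvalue moduli agree with multiplicities.*

*Proof.* Necessity is Theorem 4.1. For sufficiency, write $A=e^{-\Omega}O$, where $O$ is orthogonal and commutes with $\Omega\succ0$. The process $O^{-t}h_t$ is an LDS with transition matrix $e^{-\Omega}$. Hence the law of the outputs $y_t=|h_t|^2$ depends only on $|\lambda|(A)$. ∎

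### 4.2 Limits of identification

Call two systems *equivalent* if a linear change of state coordinates carries one to the other. It must be orthogonal, as it preserves the noise covariance.

**Proposition 4.3.** *There are inequivalent observable systems with $A=\lambda I_{16}$, quadratic responses, noiseless outputs and the same output law.*

*Proof.* On $\mathbb R^8=\mathbb H^2$, let $\Gamma_0(a,b)=(a,-b)$. Let $\Gamma_1,\dots,\Gamma_4$ be the maps $(a,b)\mapsto(eb,\bar ea)$ for $e=1,\mathbf i,\mathbf j,\mathbf k$. These symmetric matrices anticommute, square to $I$, and have product $-I$. Put $\Gamma_j^\pm=\Gamma_j\oplus(\pm\Gamma_j)$ and $f^\pm(x)=(x^\top\Gamma_j^\pm x)_{j=0}^4$. The forms are nondegenerate, so both systems are observable.

The matrix $M=\alpha I+\sum_j\beta_j\Gamma_j^\pm$ has eigenvalues $\alpha+|\beta|$ and $\alpha-|\beta|$, each eight times. Moreover,
$$\mathbb E\big[e^{ih_1^\top Mh_1}\mid h_0\big]=\det(I-2iM)^{-1/2}\exp\big(i\lambda^2h_0^\top M(I-2iM)^{-1}h_0\big).$$
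Here $M(I-2iM)^{-1}$ is a combination of $I$ and $\sum_j\beta_j\Gamma_j^\pm$ whose coefficients depend only on $\alpha$ and $|\beta|$. So $(|h_t|^2,f^\pm(h_t))$ is a Markov chain whose transition law is the same for both signs. The same determinant computation shows that the stationary laws agree.

Finally, $\operatorname{tr}(\Gamma_0^\pm\cdots\Gamma_4^\pm)$ is $-16$ for one sign and $0$ for the other. No orthogonal map can therefore relate the two responses. ∎

**Proposition 4.4.** *Theorem 4.1 fails without normality, even for linear sensors.*

*Proof.* We use a pole-zero cancellation. For $0<\lambda<1/2$, take the state $(y_t,z_t)$ with
$$y_t=\tfrac12y_{t-1}+z_{t-1}+\zeta^1_t,\qquad z_t=\lambda z_{t-1}+\zeta^2_t,\qquad \operatorname{Cov}\zeta_t=\begin{pmatrix}1&-\lambda\\-\lambda&1-\lambda^2\end{pmatrix}.$$
The system is observable from $y_t$, and a change of basis makes its noise standard. Put $e_t=z_{t-1}+\zeta_t^1$. Since $\operatorname{Var}z_t=1$, we have $\operatorname{Cov}(z_t,e_t)=0$. Thus $e_t$ is white noise of variance $2$, and the law of $(y_t)$ does not depend on the eigenvalue $\lambda$. ∎

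## 5 Estimation of eigenvalue moduli

Let $\mathcal K_1,\mathcal K_2,\dots$ be compact metric spaces parameterizing observable systems with regular responses. On each $\mathcal K_j$, assume that $n$ is constant and that $A$ and the finite-dimensional output laws vary continuously.

One such sequence exhausts all observable systems, of every dimension, whose sensor is a ReLU or sigmoid network of any architecture plus Gaussian noise. Indeed, unobservable subspaces pass to limits, so the observable parameters of each architecture form a $\sigma$-compact set.

Fix continuous functions $\phi_l$ of $l$ consecutive outputs, with $|\phi_l|\le1$, whose expectations $m_l(\Theta)$ determine the output law.

**Algorithm 1.**

1. From $y_1,\dots,y_T$, compute the sliding averages $\hat m_l$ of $\phi_l$ for $l\le T/2$. Set $\hat m_l=0$ for larger $l$.
2. Put $D_T(\Theta)=\sum_l2^{-l}|\hat m_l-m_l(\Theta)|$.
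3. Find the first $j\le T$ with $\min_{\mathcal K_j}D_T\le T^{-1/4}$, taking $j=1$ if there is none.
4. Return the eigenvalue moduli of a minimizer in $\mathcal K_j$.

**Theorem 5.1.** *If the data come from $\Theta\in\bigcup_j\mathcal K_j$, the output of Algorithm 1 converges in probability to $|\lambda|(A)$. In particular, its size is $n$ with probability tending to one.*

*Proof.* The maximal correlation between $h_0$ and $h_s$ is $\|A\|^s$. Hence $\mathbb E|\hat m_l-m_l(\Theta)|=O(\sqrt{l/T})$ and $D_T(\Theta)=O_p(T^{-1/2})$.

Let $\mathcal K_{j_0}$ be the first set that contains a system with the true output law. By compactness, the earlier sets are at positive distance from that law. So the algorithm selects $j_0$ with probability tending to one. By compactness again, its minimizer approaches the set of parameters in $\mathcal K_{j_0}$ with the true law. By Theorem 4.1, all of these have moduli $|\lambda|(A)$. ∎

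### 5.1 Applications to clustering

Take finitely many series, each with its own unknown dimension and sensor. Apply Algorithm 1 to each. Link two series when their estimates are within a fixed positive threshold, chosen below the smallest nonzero true distance. As the lengths grow, this recovers the partition by eigenvalue moduli with probability tending to one.

## 6 Conclusion

The eigenvalue moduli of normal dynamics survive every observable regular sensor, and no finer invariant of the transition matrix does. The result concerns identifiability and consistency: we give no convergence rate, and Algorithm 1 is not computationally efficient. We do not know whether Theorem 4.1 holds when neither response is regular.

## A From output laws to a relation between states

Throughout, $\Theta$ and $\Theta'$ have the same output law, and primes refer to $\Theta'$. Regularity and observability are not used until Appendix C.

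### A.1 The intertwining operator

Write $A=e^{-\Omega}O$ as before, so that the moduli are $e^{-\omega_i}$ for the eigenvalues $\omega_i$ of $\Omega$. Multiply the state by $((I-e^{-2\Omega})(2\Omega)^{-1})^{1/2}$, which commutes with $A$. The stationary density becomes $\psi^2$, with $\psi\propto e^{-x^\top\Omega x/2}$. By Mehler's formula, the transition operator conjugated by $\psi$ is
$$Pv=(e^{-H/2}v)\circ O,\qquad H=-\Delta+|\Omega x|^2-\operatorname{tr}\Omega.$$
It is compact, normal and injective on complex $L^2(\mathbb R^n)$. Put $\nu_x=\mu_{f(x)}$. Functions also denote their multiplication operators.

**Lemma A.1.** *There is a bounded $U:L^2(\mathbb R^n)\to L^2(\mathbb R^{n'})$, continuous between the Schwartz spaces, such that*
$$U\psi=\psi',\quad UH=H'U,\quad U(v\circ O)=(Uv)\circ O',\quad U\beta(\nu)=\beta(\nu')U$$
*for every bounded Borel function $\beta$ on probability measures. The same holds for $U^*$ with the systems exchanged.*

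*Proof.* For real bounded Borel $\varphi$, put $k_\varphi(x)=\int\varphi\,d\nu_x$. For $t_1<\dots<t_r$,
$$\mathbb E\prod_j\varphi_j(y_{t_j})=\langle\psi,k_{\varphi_1}P^{t_2-t_1}k_{\varphi_2}\cdots P^{t_r-t_{r-1}}k_{\varphi_r}\psi\rangle.$$
These numbers agree in the two systems.

The union $\Lambda$ of the spectra of $P$ and $P'$ accumulates only at $0$. Let $b$ be a bounded function on $\Lambda\setminus\{0\}$. Truncate it to finitely many points and apply Runge's theorem. This gives polynomials $p_j$, vanishing at $0$ and uniformly bounded on $\Lambda$, that converge pointwise to $b$. Then $p_j(P)\to b(P)$ and $p_j(P')\to b(P')$ strongly.

It follows that $\langle\psi,w\psi\rangle=\langle\psi',w'\psi'\rangle$ for every product $w$ of operators $k_\varphi$ and $b(P)$. Indeed, both families contain the identity, so the factors can be made to alternate. The span of these products is closed under adjoints. Hence $w\psi\mapsto w'\psi'$ extends to a unitary map between reducing subspaces. Extend it by zero to get $U$, which intertwines every such product.

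The choice $b(z)=z/|z|$ gives the identity for $O$. The choice $b(z)=|z|^{2t}$ gives $Ue^{-tH}=e^{-tH'}U$, and hence the identity for $H$. Continuity follows because the Schwartz space is $\bigcap_j\operatorname{dom}H^j$. The identity for $\beta$ follows from those for $k_\varphi$ by the monotone class theorem. ∎

We say that a Borel map $g$ *transfers* to $g'$ if $U\beta(g)=\beta(g')U$ for all bounded Borel $\beta$. An injective channel has a Borel left inverse by the Lusin–Souslin theorem. So the response $f$ transfers to some Borel map.

### A.2 The support of the kernel

Let $u(x,x')$ be the Schwartz kernel of $U$, and let $R=\operatorname{supp}u$. This is a nonempty closed subset of $\mathbb R^n\times\mathbb R^{n'}$, and $(H_x-H'_{x'})u=0$.

**Lemma A.2** (Hörmander). *Let a distribution $u$ on $\mathbb R^n\times\mathbb R^{n'}$ satisfy $(\Delta_x-\Delta_{x'}+W)u=0$ with $W$ analytic. Let $\phi$ be real-valued and analytic near $(x,x')\in\operatorname{supp}u$, with gradient $(\xi,\xi')\ne0$ there. If $\phi|_{\operatorname{supp}u}$ has a local extremum at $(x,x')$, then $|\xi|=|\xi'|$ and*
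$$(x+t\xi,\ x'-t\xi')\in\operatorname{supp}u\quad\text{for all }t\in\mathbb R.$$

This combines three results. The covector lies in the analytic wave front set [18, Theorem 8.5.6]. That set lies in the characteristic set [18, Theorem 8.6.1]. It is invariant under the Hamiltonian flow of the principal symbol $|\xi|^2-|\xi'|^2$, which is of real principal type [19].

Let $Z=\mathbb R^n\sqcup\mathbb R^{n'}$. Write $[z]$ for the class of $z$ under the equivalence relation generated by $R$. A subset of $Z$ is *matched* if it is a union of classes. A function $(g,g')$ on $Z$ is *matched* if $g(x)=g'(x')$ on $R$. Distances $d(z,S)$ are measured on the side that contains $z$.

**Lemma A.3.** *Let $(x,x')\in R$.*

*(a) For every $y'$ there is $y$ with $(y,y')\in R$ and $|y-x|\le|y'-x'|$. The same holds with the sides exchanged.*

*(b) If $(g,g')$ is matched and has Lipschitz gradient, then $(x+t\nabla g(x),\,x'+t\nabla g'(x'))\in R$ for all real $t$.*

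*Proof.* (a) Minimize $(\epsilon^2+|z-x|^2)^{1/2}+|z'-y'|$ over $(z,z')\in R$. If $z'\ne y'$ at a minimizer, the two partial gradients have different lengths, contrary to Lemma A.2. So $z'=y'$ and $|z-x|\le\epsilon+|x'-y'|$. Let $\epsilon\to0$ along a subsequence.

(b) The function $G(z,z')=g(z)-g'(z')$ vanishes on $R$. Put $w_0=(x,x')$. For large $M$, the polynomial $\langle\nabla G(w_0),w-w_0\rangle-M|w-w_0|^2$ is therefore maximized over $R$ at $w_0$. Apply Lemma A.2, the case $\nabla G(w_0)=0$ being trivial. ∎

By (a), every class meets both sides, and the distance to a nonempty matched set is a matched function.

The *essential closure* $\operatorname{cl}_eE$ consists of the points all of whose neighborhoods meet $E$ in positive measure.

**Lemma A.4.** *(a) If $(g,g')$ is real, continuous and matched, then $g$ transfers to $g'$, and $g(h_0)$ has the law of $g'(h_0')$.*

*(b) If Borel sets satisfy $U1_E=1_{E'}U$, then $\operatorname{cl}_eE\sqcup\operatorname{cl}_eE'$ is matched.*

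*Proof.* (a) For disjoint closed $I,J\subset\mathbb R$, the closed set $g^{-1}(I)\times g'^{-1}(J)$ misses $R$. Truncating and mollifying test functions gives $1_J(g')U1_I(g)=0$. Apply this to $(-\infty,s]$ and $[s+\epsilon,\infty)$ in both orders, and let $\epsilon\to0$. We obtain $U1_{g\le s}=1_{g'\le s}U$, so $g$ transfers. Applying this identity to $\psi$ and pairing with $\psi'$ shows that the laws agree.

(b) By symmetry, it suffices to rule out $(x,x')\in R$ with $x'\in\operatorname{cl}_eE'$ and $|E\cap B(x,4r)|=0$ for some $r>0$. Choose a density point $y'$ of $E'$ in $B(x',r)$. For $v\in C_c^\infty(B(x,r))$ and $0<\tau\le1$, put
$$w_\tau=e^{-\tau H'}Uv=Ue^{-\tau H}v.$$
Mehler's kernel is at most a constant times the Euclidean heat kernel. Shifting its first argument by $i\eta$ multiplies its modulus by at most $e^{\kappa|\eta|^2/\tau}$, where $\kappa$ depends only on the system. Thus $w_\tau$ is entire, and
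$$\|1_{E'}w_\tau\|_2=\|U1_Ee^{-\tau H}v\|_2=O(e^{-r^2/\tau}),\qquad |w_\tau(y+i\eta)|=O(e^{\kappa|\eta|^2/\tau}).$$

We use the Remez inequality [20]: if $S$ is a measurable subset of a ball $B\subset\mathbb R^{n'}$ and $p$ is a polynomial of degree at most $d$, then
$$\sup_B|p|\le(4n'|B|/|S|)^d\sup_S|p|.$$
Put $L=16n'$ and $\delta=r^2/(2\log L)$. Fix $\epsilon$, independently of $v$, so small that $E'$ fills half of $B=B(y',\epsilon)$ and $\kappa(2L\epsilon)^2<\delta\log2$.

By Chebyshev's inequality, $w_\tau=O(e^{-r^2/\tau})$ on a quarter of $B$. By Cauchy's estimates at radius $2L\epsilon$, the Taylor polynomial of degree $d=\lfloor\delta/\tau\rfloor$ at $y'$ approximates $w_\tau$ on $B$ within $O((2L)^{-d}e^{\kappa(2L\epsilon)^2/\tau})$. Therefore
$$\sup_B|w_\tau|=O\big(L^de^{-r^2/\tau}+2^{-d}e^{\kappa(2L\epsilon)^2/\tau}\big)\to0\quad\text{as }\tau\to0.$$
So $Uv=0$ on $B$ for every such $v$, and $R$ misses $B(x,r)\times B$. But Lemma A.3(a) gives $y\in B(x,r)$ with $(y,y')\in R$, a contradiction. ∎

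## B A common quadratic function

Let $\rho=d(\cdot,[0])$, where $0$ is the origin of $\mathbb R^n$. Since distances to classes are matched,
$$d(0,[w])=\rho(w),\qquad d(z,[w])\le\rho(z)+\rho(w).\tag{1}$$
Call a nonempty closed matched set *small* if $\rho$ is bounded on it. By (1), a continuous matched function takes all its values on a small set within a fixed ball of $\mathbb R^n$. In particular, it is bounded on that set and attains its maximum there.

**Lemma B.1.** *There is a small set $F$ whose two sides are affine subspaces.*

*Proof.* Call a subset of $Z$ convex if both its sides are convex.

*Step 1: a small convex set exists.* If $\rho$ is bounded, take $Z$. Otherwise let $S_r=\{\rho\ge r\}$ and
$$b_r=r-d(\cdot,S_r)=\sup_{w\in S_r}(r-|\cdot-w|).$$
These functions are matched and 1-Lipschitz, and they vanish on $[0]$ by (1). Along a sequence $r\to\infty$, they converge locally uniformly to a matched function $b$. On any fixed ball, the functions in the supremum have Hessians of size $O(1/r)$. Hence $b$ is convex.

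Suppose that $\rho$ is unbounded on $\{b\le0\}$. By (1), this set contains points $w_j\in\mathbb R^n$ with $|w_j|=\rho(w_j)\to\infty$. Let $e$ be a limit point of $w_j/|w_j|$. Convexity gives $b(e)\le0$. Since $\rho$ is 1-Lipschitz and $\rho(0)=0$, we also have $\rho(re)=r$ for all $r\ge0$. So $re\in S_r$ and $b_r(e)\ge1$ for $r\ge1$, a contradiction. Thus $\{b\le0\}$ is small and convex.

*Step 2: the relative boundary $\partial C$ of a small convex set is matched.* Suppose that $(x,x')\in R$, with $x$ in the relative interior of $C$ and $x'\in\partial C$. The other case is symmetric. Take a unit outward normal $e'$ at $x'$, parallel to the affine hull of that side.

By Lemma A.3(a), $(x+e,x'+e')\in R$ for some $|e|\le1$. Then $d(x+e,C)=1$, so $e$ is a unit outward normal at $x$. Since $x$ is relatively interior, $-e$ is one too.

Apply Lemma A.3(b) to $\frac12d(\cdot,C)^2$ at $(x+e,x'+e')$, with $t=-2$. This gives $(x-e,x'-e')\in R$, so $d(x'-e',C)=1$. Both $e'$ and $-e'$ are then outward normals at $x'$. Hence $e'$ is perpendicular to the affine hull, a contradiction.

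*Step 3: minimize the dimension.* Choose a small convex $C$ for which the sum of the two dimensions is least. If $\partial C\ne\emptyset$, then $d(\cdot,\partial C)$ is matched, is concave on each side of $C$, and attains its maximum on $C$. The maximizers form a small convex set of lower dimension. So $\partial C=\emptyset$, and both sides are affine. ∎

Write the first side of $F$ as $c+K$, with $K$ a linear subspace and $c\perp K$. Decompose $x=x_K+c+x_\perp$, where $x_K\in K$ and $x_\perp\perp K$. Do the same on the primed side. The function
$$q=d(\cdot,F)^2=|x_\perp|^2$$
is matched, and every tube $\{q\le r^2\}$ is small.

**Lemma B.2.** *The subspace $K$ is invariant under $\Omega$ and $O$, and likewise for $K'$. Moreover, $UH_0=H_0'U$ on Schwartz functions, where $H_0=-\Delta_K+|\Omega x_K|^2+|\Omega c|^2-\operatorname{tr}\Omega$.*

*Proof.* By Lemma A.4(a) and truncation, $Uq=q'U$ on Schwartz functions. So $U$ also intertwines
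$$N=-\tfrac14[H,q]=x_\perp\cdot\nabla+\tfrac12\dim K^\perp.$$
Split $H$ into the four terms
$$H_{-2}=-\Delta_{K^\perp},\qquad H_0=-\Delta_K+|\Omega(x_K+c)|^2-\operatorname{tr}\Omega,$$
$$H_1=2\langle\Omega^2(x_K+c),x_\perp\rangle,\qquad H_2=|\Omega x_\perp|^2.$$
They satisfy $[N,H_j]=jH_j$. Thus $H_j=\ell_j(\operatorname{ad}N)H$, where the $\ell_j$ are the Lagrange polynomials for the nodes $-2,0,1,2$. The same formula holds on the primed side, so $UH_j=H_j'U$.

For $j=1$, this says $(H_1(x)-H_1'(x'))u=0$. So $H_1$ is matched, and hence bounded on $\{q\le1\}$. This forces $\Omega^2K\subset K$. It follows that $\Omega K\subset K$, which also gives the stated form of $H_0$.

By Lemma A.1, $R$ is invariant under $(O,O')$. So $(q\circ O,q'\circ O')$ is matched, and hence bounded on $F$. This forces $OK\subset K$. Both arguments apply equally to $K'$. ∎

## C Proof of the output equivalence theorem

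### C.1 Regular responses do not depend on $K$

**Lemma C.1.** *If $f$ is regular, then $f(\cdot+v)=f$ almost everywhere for every $v\in K$.*

*Proof.* Since $f$ transfers, Lemma A.4(b) shows that $S_I=\operatorname{cl}_ef^{-1}(I)$ is the first side of a matched set, for every Borel $I$.

**Localized responses.** Some $S_I$ is nonempty and bounded. Since $\rho$ is bounded on $K$, (1) puts all of $K$ within bounded distance of $S_I$. Hence $K=0$.

**Tame responses.** We first show that moves along $K$ correspond to moves along $K'$. By Lemma A.3(b) applied to $q$, the dilations $D_sx=x_K+c+sx_\perp$, acting on both sides, preserve $R$.

Let $(x,x')\in R$ and $v\in K$. By Lemma A.3(a), $(D_sx+v,D_sx'+v_s')\in R$ for some $|v_s'|\le|v|$. Apply $D_{1/s}$ and let $s\to\infty$ along a subsequence. This gives $v'\in K'$ with $|v'|\le|v|$ and $(x+v,x'+v')\in R$. The same holds with the sides exchanged. So for every continuous matched $g$, the function
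$$\operatorname{osc}g(x)=\max_{v\in K,\,|v|\le1}|g(x+v)-g(x)|$$
is matched with its primed counterpart.

Let $I$ be an open ball with $S_I\ne\emptyset$. The set $S_I$ is the closure of the interior of $f^{-1}(I)$, so $g=\min(1,d(\cdot,S_I))$ is tame. Take a basis $v_1,\dots,v_d$ of $K$, and define
$$g_0=g,\qquad g_i=\lim_{t\to\infty}g_{i-1}(\cdot+tv_i).$$
Each limit exists and is tame. The convergence is locally uniform, since all these functions are 1-Lipschitz. The function $g_d$ is $K$-invariant. By a diagonal argument, it is a locally uniform limit of translates $g(\cdot+s_j)$ with $s_j\in K$.

Fix $x\in\mathbb R^n$. By (1), there are $x_j\in[x]\cap\mathbb R^n$ with $|x_j-s_j|$ bounded. Hence $\operatorname{osc}g(x)=\operatorname{osc}g(x_j)\to0$. So $g$ and $S_I$ are $K$-invariant.

Now let $v\in K$, and suppose that $f$ is continuous at $x$ and $x+v$. For every open ball $I\ni f(x)$ we have $x\in S_I$, then $x+v\in S_I$, and so $f(x+v)\in\bar I$. Thus $f(x+v)=f(x)$.

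**Analytic responses.** In this part, $\nabla$, $\nabla^2$ and $\Delta$ act only along $K$ or $K'$. Put $Yg=\langle\Omega^2x_K,\nabla g\rangle$.

*Claim: if a real-analytic scalar function $g$ transfers, then so does $Yg$.*

Let $g$ transfer to $g'$, so that $U(gv)=g'Uv$ for $v\in C_c^\infty(\mathbb R^n)$. Let $B'$ be the union of the open sets $\{Uv\ne0\}$ over such $v$. Locally on $B'$ we have $g'=U(gv)/Uv$, so we may take $g'$ to be smooth there.

Consider the pairs of differential operators with smooth coefficients that satisfy $UDv=D'Uv$ on $B'$ for all $v\in C_c^\infty$. They form an algebra $\mathcal D$. We name a pair by its first member, the second being given by the primed formula. The algebra contains $g$ and $H_0$. For functions $a,b\in\mathcal D$, it also contains
$$N_a=-\tfrac12[H_0,a]=\nabla a\cdot\nabla+\tfrac12\Delta a,\qquad [N_a,b]=\langle\nabla a,\nabla b\rangle.$$

Put $S=\nabla^2g$ and $J_t=\det(I+tS)$. Locally and for small $t$, define
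$$T_tv(x)=J_t(x)^{1/2}\,v(x+t\nabla g(x)).$$
Let $g_t$ solve $\partial_tg_t=-\frac12|\nabla g_t|^2$ with $g_0=g$. Then $\nabla g_t(x+t\nabla g(x))=\nabla g(x)$, and Liouville's formula gives $\partial_tT_t=T_tN_{g_t}$.

By induction, all Taylor coefficients at $t=0$ of $g_t$, $T_t$ and $T_t^{-1}$ lie in $\mathcal D$. Hence so do those of
$$L_t=T_tH_0T_t^{-1}=-\nabla_t\cdot\nabla_t+|\Omega(x_K+t\nabla g)|^2+\text{const},$$
where
$$\nabla_t=(I+tS)^{-1}\Big(\nabla-\frac{\nabla J_t}{2J_t}\Big).$$
The coefficients of $L_t$ are rational in $t$. Their poles are real, because $S$ is symmetric.

Let $B\subset\mathbb R^n$ be the set where $S$ has maximal rank. It is open, and it has full measure by analyticity. Take $v\in C_c^\infty(B)$. Take a test function $v'$ supported in the dense open subset of $B'$ where $S'$ has locally constant rank. The function
$$\Xi(t)=\int v'\,(UL_tv-L_t'Uv)$$
is holomorphic on $\mathbb C\setminus\{t\in\mathbb R:|t|\ge t_0\}$ for some $t_0>0$. Its Taylor series at $0$ vanishes, so $\Xi\equiv0$.

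Where $S$ has locally constant rank, the orthogonal projection $\Pi$ onto $\ker S$ is smooth. With $s=1/t$ small,
$$(I+tS)^{-1}=\Pi+s(I-\Pi)(sI+S+\Pi)^{-1},\qquad \frac{\nabla J_t}{J_t}=\frac{\nabla\det(sI+S+\Pi)}{\det(sI+S+\Pi)}.$$
Both expressions are smooth in $(x,s)$ at $s=0$. So the coefficients of $\nabla_t\cdot\nabla_t$ stay bounded on $\operatorname{supp}v$ as $t\to i\infty$, and likewise on the primed side. Therefore
$$0=\Xi(t)=t^2\,\Xi_2+2t\int v'\big(U((Yg)v)-(Y'g')Uv\big)+O(1)$$
for a constant $\Xi_2$, and the coefficient of $t$ must vanish.

By continuity, $U((Yg)v)=(Y'g')Uv$ on $B'$. Extend $Y'g'$ by zero, so that both sides vanish outside $B'$. The space $C_c^\infty(B)$ is a core for multiplication by $Yg$. Thus $U$ intertwines the self-adjoint operators $Yg$ and $Y'g'$, and hence their bounded Borel functions. This proves the claim.

A continuous function $g$ that transfers is constant on each class within $\mathbb R^n$. This follows from Lemma A.4(b), applied to the preimages of small open intervals. By the claim, it holds for every coordinate of every $Y^jf$. The function
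$$f_t(x)=f(e^{-t\Omega^2}x_K+c+x_\perp)$$
is analytic in $t\in\mathbb R$, with derivatives $(-Y)^jf(x)$ at $0$. So every $f_t$ is constant on classes, as is the locally uniform limit $f_\infty(x)=f(c+x_\perp)$.

Every class that meets the tube $\{q\le r^2\}$ meets a fixed ball. Hence the supremum of $|f_t-f_\infty|$ over the tube tends to $0$. This supremum does not depend on $t$, because $e^{-t\Omega^2}$ maps $K$ onto itself. So $f=f_\infty$ on every tube, and $f$ is $K$-invariant. ∎

### C.2 Proof of Theorem 4.1

By Lemma B.2, $K$ is $A$-invariant. Lemma C.1 and observability of $\Theta$ then give $K=0$.

By Lemma A.4(a), $q(h_0)=|h_0-c|^2$ has the same law as $q'(h_0')$. Recall that $h_0\sim N(0,(2\Omega)^{-1})$. In an eigenbasis of $\Omega$, for $s>0$,
$$-\frac{d}{ds}\log\mathbb Ee^{-sq(h_0)}=\sum_{i=1}^n\left(\frac1{2(s+\omega_i)}+\frac{c_i^2\omega_i^2}{(s+\omega_i)^2}\right).$$
The residue of this rational function at $-\omega$ is half the multiplicity of $\omega$. The same formula holds for $q'$, with the eigenvalues of $\Omega'$ on $K'^\perp$. So $\Omega$ and $\Omega'|_{K'^\perp}$ have the same eigenvalues with multiplicities. This proves the inclusion.

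Since $K=0$, the operator $H_0$ is a scalar. By Lemma B.2, the range of $U$ lies in one eigenspace of $H_0'$. This eigenspace contains $\psi'$, so it is the ground eigenspace of the oscillator in the $K'$ variables. Every element of the range is therefore $\psi'$ times a $K'$-invariant function.

Apply this to $U(k_\varphi\psi)=k_\varphi'\psi'$, for a countable family of $\varphi$ that separates probability measures. It shows that $\nu'$, and hence the response of $\Theta'$, is $K'$-invariant almost everywhere. The subspace $K'$ is also $A'$-invariant by Lemma B.2. If $\Theta'$ is observable, then $K'=0$, so $n=n'$ and $|\lambda|(A)=|\lambda|(A')$. ∎
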